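\documentclass[a4paper,10pt]{amsproc}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\ld}{\mathsf{L}}
\newcommand{\fw}{\mathsf{F}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\diag}{diag}

\title[Decentralized unbalanced density control]{Decentralizing Unbalanced Density Control for Thin Gaussian Formations: A Galois Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this article, we show that the Gaussian reduction for unbalanced density control (UDC) does not extend to decentralized feedback. We consider four or more scalar integrators, each of which observes only its own state and may randomize privately. The references are centered Gaussian measures of thickness $\delta$ around two distinct linear formations, described by normalized matrices $P$ and $Q$ without zero entries. As $\delta\to0$, centralized feedback transports a mass bounded away from zero, whereas decentralized affine feedback transports $O(\delta)$. For unrestricted decentralized designs we prove a trichotomy. If $P$ has algebraic entries and $Q$ is a Galois conjugate of $P$, the optimal mass stays bounded away from zero. If $P$ and $Q$ satisfy the same integer polynomial relations and have a transcendental entry, it tends to zero, but more slowly than every power of $\delta$. In all other cases it decays at least as fast as a positive power of $\delta$. For four agents in general position it is always at least $\delta^{1/2+o(1)}$. These gains depend on the soft initial penalty: if the initial measure must be proportional to its reference, every decentralized policy transports $O(\delta)$.
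\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Optimal transport compares two measures of equal mass through the cheapest way of moving one onto the other. Unbalanced optimal transport (UOT) replaces the two marginal constraints by penalties \cite{LMS}. With quadratic cost and Kullback--Leibler (KL) penalties relative to references $\alpha$ and $\beta$, it reads
\[
\inf_{\pi}\ \int \|z-x\|^2\,\mathrm d\pi(x,z)+\gamma\KL{\pi_1}{\alpha}+\gamma\KL{\pi_2}{\beta},
\]
where $\pi_1,\pi_2$ are the marginals of $\pi$. For Gaussian references, closed forms are known with entropic regularization \cite{JMPC} and without it \cite{YZ}.

Nakashima, Ganguly, and Kashima \cite{NGK} introduced \emph{unbalanced density control} (UDC), in which the mass is moved by a controlled linear system. Their \emph{Gaussian reduction} states that, for Gaussian references, nothing is lost by using a Gaussian initial measure and affine feedback with Gaussian noise. The problem then splits into a convex program and an explicit formula for the transported mass.

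\subsection{Motivations}
The feedback in \cite{NGK} acts on the whole state. When the coordinates of the state belong to different agents, the input of an agent often may depend only on its own coordinate. One might expect the reduction to survive this restriction. In a static Gaussian team with strictly convex quadratic cost, affine decisions are optimal by Radner's theorem \cite{Rad}. The usual obstacle in dynamic teams is signaling, as in Witsenhausen's counterexample \cite{Wit}, and decoupled agents cannot signal to each other. This leads to the following question:
\begin{quote}
\emph{How much mass can decentralized feedback transport between two Gaussian references, and how much of it does the Gaussian reduction lose?}
\end{quote}

We study it for a change of formation. Some agents are leaders, and each of the others sits within about $\delta$ of a linear combination of the leaders. The coefficients form a matrix $P$ initially and a matrix $Q$ at the end. A follower does not see the leaders, so it does not know where it should go. In UDC, however, the designer may reshape the initial measure at a KL cost, and can use this freedom to write each agent's destination into the fine digits of its initial state. The price of doing so depends on the arithmetic of $P$ and $Q$.

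Three lines of earlier work are close to ours. Transforming a joint law by coordinatewise maps is the subject of non-interactive simulation \cite{KA,DMN}. There the source law is fixed and the parties receive arbitrarily many samples; here there is one sample, and its law is a decision variable.

Arithmetic effects in a Gaussian model are familiar from interference channels. Etkin and Ordentlich \cite{EO} used sumset inequalities to show that nonzero rational gains lose degrees of freedom, and that certain algebraic gains do not. Almost all gains lose none \cite{MOMK}, and \cite{WSV,SB} give entropy formulas and explicit sufficient conditions. We borrow from this literature both the monomial constellations of \cite{CJ,MOMK} and the use of sumset inequalities in a converse. Our conditions compare two matrices, are necessary and sufficient, and also distinguish a bounded loss from an unbounded sublogarithmic one.

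Finally, Konyagin and \L aba \cite{KoL} proved that $|A+\lambda A|/|A|\to\infty$ as $|A|\to\infty$ when $\lambda$ is transcendental, and Conlon and Lim \cite{CL} found the order of the logarithm of the least ratio. These bounds fail once sums are rounded to the nearest integer, as an interval of integers shows. Since our states are only resolved to precision $\delta$, we prove a substitute that tolerates rounding.

\subsection{Natural questions}
We divide the question above into four parts.
\begin{mdframed}
\begin{enumerate}[label=(Q-\alph*),leftmargin=*]
\item\label{q:a} Are affine decentralized designs optimal, at least up to a constant factor in the transported mass?
\item\label{q:b} Does nonlinear feedback change the order of the mass when the initial measure keeps the shape of its reference?
\item\label{q:c} For which formations does decentralization cost only a constant factor as $\delta\to0$?
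\item\label{q:d} For which formations does it cost less than every power of $\delta$?
\end{enumerate}
\end{mdframed}
For the model of \S\ref{sec:form}, the answers to \ref{q:a} and \ref{q:b} are negative. The answer to \ref{q:d} is that $P$ and $Q$ must be \emph{conjugate}, meaning that their entries satisfy the same polynomial equations over $\Z$. The answer to \ref{q:c} is that they must be conjugate and algebraic.

\subsection{Contributions}
All results concern scalar integrators with private randomization, at least two leaders and two followers, and distinct matrices $P,Q$ with nonzero entries, normalized as in \S\ref{subsec:ref}. We write $c^*(\delta)$ for the optimal decentralized mass.
\begin{enumerate}[leftmargin=*]
\item \textbf{Limits of the Gaussian reduction.} Affine policies transport mass $O(\delta)$, whatever the initial measure. So do arbitrary decentralized policies if the initial measure is proportional to $\alpha$. Both bounds have the right order for two leaders (Theorem~\ref{thm:restricted}).

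\item \textbf{Non-Gaussian designs.} For algebraic conjugates, a deterministic feedback that applies a field embedding to the local state keeps the mass bounded away from zero (Theorem~\ref{thm:galois}). For all conjugate pairs $c^*(\delta)=\delta^{o(1)}$, and for four agents in general position $c^*(\delta)\ge\delta^{1/2+o(1)}$ (Theorem~\ref{thm:power}).

\item \textbf{Lower bounds on the cost of every design.} If $P$ and $Q$ are not conjugate, then $c^*(\delta)=O(\delta^\kappa)$ for some $\kappa>0$. If they are conjugate and have a transcendental entry, then $c^*(\delta)\to0$. This completes the trichotomy (Theorem~\ref{thm:main}).
\end{enumerate}

\noindent\textbf{Organization:} The model is set up in \S\ref{sec:form}. We bound the two restricted classes in \S\ref{sec:restricted}, construct better designs in \S\ref{sec:designs}, and prove the general bounds in \S\ref{sec:converse}. Four-agent examples appear in \S\ref{sec:examples}.

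\section{Problem formulation}\label{sec:form}

\subsection{Notation}
Throughout, $0<\delta\le1/2$ and $n:=\log(1/\delta)$. Constants $C$ and constants implied by $O(\cdot)$ may depend on the fixed data, but never on $\delta$ or on the design. The statement $f(\delta)\ge\delta^{\theta+o(1)}$ means $\limsup_{\delta\to0}\log f(\delta)/\log\delta\le\theta$. We write $x_{-i}$ for a vector with its $i$th component removed, $\sd$ for standard deviation, $h$ for differential entropy, and $I(\cdot\,;\cdot)$ for mutual information. For finite measures $\mu\ll\nu$,
\[
\KL{\mu}{\nu}:=\int\log\frac{\mathrm d\mu}{\mathrm d\nu}\,\mathrm d\mu-\int\mathrm d\mu+\int\mathrm d\nu ,
\]
and the divergence is $+\infty$ if $\mu\not\ll\nu$. A random vector inside a divergence stands for its law.

\subsection{Reference measures}\label{subsec:ref}
Fix integers $r,m\ge2$ and let $d:=r+m$. We split $x\in\R^d$ into leaders $x_\ld\in\R^r$ and followers $x_\fw\in\R^m$. Let $\mathcal P$ be the set of real $m\times r$ matrices with no zero entry whose first row and first column consist of ones. Every matrix without zero entries takes this form after its rows and columns are scaled, so the normalization removes the changes of formation that local linear gains can make.

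For $P\in\mathcal P$ put
\[
V_P:=\{x\in\R^d: x_\fw=Px_\ld\},\qquad L_Px:=\bigl(x_\ld,\ (x_\fw-Px_\ld)/\delta\bigr).
\]
Let $\nu_P$ be the nondegenerate Gaussian law under which $L_Px$ is standard normal. Its density is
\begin{equation}\label{eq:density}
(2\pi)^{-d/2}\,\delta^{-m}\exp\bigl(-\|L_Px\|^2/2\bigr).
\end{equation}
We fix \emph{distinct} $P,Q\in\mathcal P$ and masses $c_\alpha,c_\beta>0$, and take
\[
\alpha:=c_\alpha\nu_P,\qquad \beta:=c_\beta\nu_Q .
\]

We call $P$ and $Q$ \emph{conjugate} if $g(P)=0\Leftrightarrow g(Q)=0$ for every integer polynomial $g$ in the matrix entries. Equivalently, there is an isomorphism $\sigma:\mathbb K_P\to\mathbb K_Q$ between the fields generated by the entries, with $\sigma(P_{ji})=Q_{ji}$ for all $j,i$.

\subsection{Decentralized UDC problem}
Fix $T\ge2$ and $\gamma>0$. The dynamics and the policies are
\begin{equation}\label{eq:dyn}
x_{t+1}=x_t+u_t,\qquad U_t(\mathrm du\mid x)=\prod_{i=1}^dU_t^i(\mathrm du^i\mid x^i),\qquad t=1,\dots,T-1,
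\end{equation}
where each $U^i_t$ is a Borel probability kernel on $\R$. Let $\pi_t$ be the state measure at time $t$.

\begin{mdframed}
\begin{problem}[Decentralized UDC]\label{prob}
Over finite measures $\pi_1$ with finite second moments and policies \eqref{eq:dyn} with finite energy, minimize
\[
J:=\sum_{t=1}^{T-1}\iint\|u\|^2\,U_t(\mathrm du\mid x)\,\pi_t(\mathrm dx)+\gamma\KL{\pi_1}{\alpha}+\gamma\KL{\pi_T}{\beta}.
\]
\end{problem}
\end{mdframed}
This is the UDC problem of \cite{NGK} with $A=B=I$. The only change is the product form of $U_t$.

The mass separates as in \cite{NGK}. A \emph{design} is a probability law for the initial state together with a policy. Let $X$ and $Z$ be its initial and terminal states, with components $X_i$ and $Z_i$, and put
\[
\Phi:=\frac1\gamma\sum_{t=1}^{T-1}\E\|u_t\|^2+\KL{X}{\nu_P}+\KL{Z}{\nu_Q}\ \ge 0.
\]
When the design is given mass $c$,
\[
J/\gamma=c\,\Phi+c\log\frac{c^2}{c_\alpha c_\beta}-2c+c_\alpha+c_\beta .
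\]
The best mass is $\sqrt{c_\alpha c_\beta}\,e^{-\Phi/2}$; we call it the mass \emph{transported} by the design. Hence
\begin{equation}\label{eq:mass}
\inf J=\gamma\bigl(c_\alpha+c_\beta-2c^*(\delta)\bigr),\qquad c^*(\delta):=\sqrt{c_\alpha c_\beta}\ \sup_{\text{designs}}e^{-\Phi/2}.
\end{equation}
An upper bound on $c^*$ is therefore a lower bound on the cost. We do not need the supremum to be attained.

For comparison, a centralized controller can take $X\sim\nu_P$ and $u_1=(0,(Q-P)X_\ld)$, followed by zero inputs. Then $Z\sim\nu_Q$ and $\Phi=\|Q-P\|_{\mathrm{Frob}}^2/\gamma$ for every $\delta$.

Under \eqref{eq:dyn}, the conditional law of $Z$ factorizes:
\begin{equation}\label{eq:product}
\mathbb P(Z\in\mathrm dz\mid X)=\prod_{i=1}^d\mathbb P(Z_i\in\mathrm dz_i\mid X_i).
\end{equation}

\begin{remark}
Our bounds for general policies use only \eqref{eq:product}, so they also hold for agents with memory. They do require the randomization to be private. With shared randomness, the agents could move to a common sample of $\nu_Q$ at bounded cost.
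\end{remark}

\section{Limits of the Gaussian reduction}\label{sec:restricted}

A policy is \emph{affine} if $u^i_t=k^i_tx^i_t+v^i_t+w^i_t$, where the $w^i_t$ are centered, possibly degenerate Gaussians, independent of each other and of $X$. Define $c_{\rm aff}(\delta)$ by restricting the supremum in \eqref{eq:mass} to affine policies, with any initial law. Define $c_{\rm fix}(\delta)$ by restricting it to $X\sim\nu_P$, with any policy \eqref{eq:dyn}. The two classes share the following property.

\begin{lemma}\label{lem:linearpart}
For a design in either class, $Z_i=\mathrm{const}+a_iX_i+N_i$, where $a\in\R^d$ and the centered vector $N$ is uncorrelated with $X$. Moreover, for each $j\le m$,
\begin{equation}\label{eq:nocancel}
\Var N_{r+j}+\sum_{i\le r}\Var N_i\le C\,\Var\Bigl(N_{r+j}-\sum_{i\le r}Q_{ji}N_i\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
For an affine policy the $N_i$ are independent of each other and of $X$, and \eqref{eq:nocancel} holds because $Q_{ji}\neq0$.

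Now let $X\sim\nu_P$. Expand $\E[Z_i\mid X_i]$ in the orthonormal Hermite polynomials of $X_i/\sd X_i$. Let $N_i$ be the sum of the terms of degree at least two and the residual $Z_i-\E[Z_i\mid X_i]$. By \eqref{eq:product}, the residuals are uncorrelated with each other and with all square-integrable functions of $X$. Hermite polynomials of two jointly Gaussian standard variables with correlation $\rho$ are orthogonal if their degrees differ, and have correlation $\rho^k$ if both have degree $k$. In particular $N$ is uncorrelated with $X$.

The leaders are independent, and leader $i$ has correlation
\[
\rho_i=P_{ji}\Big/\Bigl(\delta^2+\sum_{l\le r}P_{jl}^2\Bigr)^{1/2}
\]
with follower $j$. For $k\ge2$, the correlation matrix of the degree-$k$ polynomials of these $r+1$ variables thus has least eigenvalue $1-(\sum_i\rho_i^{2k})^{1/2}\ge1-\max_i|\rho_i|$. This is bounded below by a positive constant, since $r\ge2$ and $P$ has no zero entry. Summing over $k$ and adding the residuals gives \eqref{eq:nocancel}.
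\end{proof}

\begin{theorem}[Mass of restricted designs]\label{thm:restricted}
For distinct $P,Q\in\mathcal P$, both $c_{\rm aff}(\delta)$ and $c_{\rm fix}(\delta)$ lie between $C^{-1}\delta^{r/2}$ and $C\delta$.
\end{theorem}

\begin{proof}
For the lower bound, take $X\sim\nu_P$ and $u_1=-X+\delta w$ with $w$ standard normal, followed by zero inputs. This design belongs to both classes, and \eqref{eq:density} gives $\Phi=rn+O(1)$.

For the upper bound, take a design in either class with $\Phi<\infty$. Put $\Sigma:=\Cov(L_PX)$, $\Sigma':=\Cov(L_QZ)$, and $\tau:=1+\tr\Sigma+\tr\Sigma'$. Gaussians maximize entropy for a given covariance, so
\begin{equation}\label{eq:gausslb}
2\Phi\ge\tau-\log(\det\Sigma\,\det\Sigma')-2d-1 .
\end{equation}
In this proof, $f\lesssim f'$ means $f\le C\tau^Cf'$. By Lemma~\ref{lem:linearpart}, the variable $Z_{r+j}-\sum_iQ_{ji}Z_i$ is, up to a constant, the sum of the two uncorrelated variables $N_{r+j}-\sum_iQ_{ji}N_i$ and
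\begin{equation}\label{eq:ell}
\ell_j:=g_j^\top X_\ld+a_{r+j}\,\delta\,(L_PX)_{r+j},\qquad (g_j)_i:=a_{r+j}P_{ji}-Q_{ji}a_i .
\end{equation}
Its variance is at most $\tau\delta^2$. Hence $\sd\ell_j\lesssim\delta$ for all $j$, and $\sd N_i\lesssim\delta$ for all $i$ by \eqref{eq:nocancel}.

The linear map $a\mapsto(g_1,\dots,g_m)$ is injective. Indeed, if all $g_j$ vanish, the first row and column force all $a_i$ to be equal, and then $P\ne Q$ forces $a=0$. So some $j$ satisfies $\|g_j\|\ge s/C$, where $s:=\|a\|$. We claim that
\begin{equation}\label{eq:dets}
(\det\Sigma)^{1/2}\lesssim\frac{\delta}{s+\delta},\qquad(\det\Sigma')^{1/2}\lesssim\delta(s+\delta).
\end{equation}
Note first that $\det\Sigma\lesssim1$ and, by Fischer's inequality, $\det\Sigma'\lesssim\det\Cov(Z_\ld)$. If $s=0$, then $\Cov(Z_\ld)=\Cov(N_\ld)$, and \eqref{eq:dets} follows from $r\ge2$.

Let $s>0$. By \eqref{eq:ell}, $\ell_j$ is a linear form in $L_PX$ whose coefficient vector has norm at least $s/C$. Thus $\lambda_{\min}(\Sigma)^{1/2}\lesssim\min\{1,\delta/s\}$, which gives the first bound.

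Equation \eqref{eq:ell} also gives $\sd(g_j^\top X_\ld)\lesssim\delta(1+s)$, so $\lambda_{\min}(\Cov X_\ld)^{1/2}\lesssim\delta(1+s)/s$. With $D:=\diag(a_1,\dots,a_r)$ we have $\|D\|\le s$ and
\[
\Cov(Z_\ld)=D\Cov(X_\ld)D+\Cov(N_\ld).
\]
Hence the least eigenvalue of $\Cov(Z_\ld)^{1/2}$ is $\lesssim\delta(1+s)$, and all its eigenvalues are $\lesssim\min\{1,s+\delta\}$. Since $r\ge2$, their product is $\lesssim\delta(1+s)\min\{1,s+\delta\}\le2\delta(s+\delta)$. This proves \eqref{eq:dets}.

Substituting \eqref{eq:dets} into \eqref{eq:gausslb} gives $2\Phi\ge4n+\tau-C\log\tau-C\ge4n-O(1)$. Therefore $e^{-\Phi/2}\le C\delta$.
\end{proof}

\section{Non-Gaussian designs for decentralized UDC}\label{sec:designs}

The designs in this section place the initial mass on small cubes. Each agent recognizes the interval in which its own coordinate lies and translates that interval.

\begin{lemma}[Designs from codes]\label{lem:code}
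Fix $b,\eta>0$. Let $\mathcal C\subset V_P\times V_Q$ be a nonempty finite set whose points have all coordinates in $[-b,b]$. Suppose that for all $(x,z),(x',z')\in\mathcal C$ and all $i\le d$,
\begin{equation}\label{eq:code}
(x_i,z_i)=(x_i',z_i')\quad\text{or}\quad\min\{|x_i-x_i'|,|z_i-z_i'|\}\ge\eta\delta .
\end{equation}
Then a design with a deterministic policy transports mass at least $|\mathcal C|\,\delta^r/C$, where $C$ depends only on $b$, $\eta$, and the fixed data.
\end{lemma}

\begin{proof}
Let $(x,z)$ be uniform on $\mathcal C$, let $E$ be independent and uniform on $(0,\eta\delta)^d$, and set $X:=x+E$. By \eqref{eq:code}, $X_i$ determines $(x_i,z_i)$. Agent $i$ applies $z_i-x_i$ at time $1$ and zero afterwards. Then $Z=z+E$, and the energy is at most $4db^2$.

Distinct points of $\mathcal C$ give disjoint cubes, so $X$ has density $|\mathcal C|^{-1}(\eta\delta)^{-d}$ on its support. There $\|L_PX\|=O(1)$, and \eqref{eq:density} yields $\KL{X}{\nu_P}\le-\log(|\mathcal C|\delta^r)+O(1)$. The same bound holds for $\KL{Z}{\nu_Q}$, and the claim follows.
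\end{proof}

\subsection{Algebraic formations}
We take the code from a ring of algebraic integers, using the cut-and-project sets of Meyer \cite{Mey}.

\begin{theorem}[Feedback by conjugation]\label{thm:galois}
If $P,Q\in\mathcal P$ are conjugate and have algebraic entries, then $\inf_{0<\delta\le1/2}c^*(\delta)>0$.
\end{theorem}

\begin{proof}
Let $e$ be the degree of the number field $\mathbb K_P$ and $\mathcal O$ its ring of integers. Let $\mathcal O(R)$ be the set of elements of $\mathcal O$ whose images under all $e$ complex embeddings have modulus at most $R$. Under the Minkowski embedding, $\mathcal O$ is a lattice of full rank in $\R^e$. Hence $|\mathcal O(R)|\ge R^e/C$ for $R\ge1$.

Choose an integer $q\ge1$ with $qP_{ji}\in\mathcal O$ for all $j,i$, and put $R:=\delta^{-1/e}$. For $a\in\mathcal O(R)^r$, the vector $y:=(qa,qPa)$ lies in $V_P\cap\mathcal O(bR)^d$ for a constant $b$. Since $\sigma$ is a field isomorphism taking $P$ to $Q$, its coordinatewise image $\sigma(y)$ lies in $V_Q$. Let $\mathcal C$ consist of the pairs $(y/R,\sigma(y)/R)$. Then $|\mathcal C|\ge\delta^{-r}/C$.

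If $y_i\ne y_i'$, the field norm of $y_i-y_i'$ is a nonzero integer. Every embedding of $y_i-y_i'$ therefore has modulus at least $(2bR)^{1-e}$. Both the inclusion and $\sigma$ are embeddings, so \eqref{eq:code} holds with $\eta=(2b)^{1-e}$. Lemma~\ref{lem:code} completes the proof.
\end{proof}

\subsection{General formations}
Without a field norm, we obtain separation by a random choice. Call a finite set $\mathcal E\subset V_P\times V_Q$ \emph{aligned} if $x_i=x_i'\Leftrightarrow z_i=z_i'$ for any two of its points and every $i$. The next lemma plays the role that self-similar inputs play in \cite{WSV,SB}.

\begin{lemma}[Random weights]\label{lem:weights}
Let $\mathcal E$ be a fixed aligned set with at least two points, on which each coordinate takes at most $B$ values. Then
\[
c^*(\delta)\ge\delta^{\,r-\log|\mathcal E|/\log B+o(1)} .
\]
\end{lemma}

\begin{proof}
Let $\Delta$ be the least nonzero difference between two values of a coordinate $x_i$ or $z_i$ on $\mathcal E$. For small $\delta$, let $k$ be the largest integer with $8dkB^k\delta\le\Delta$. Then $k\log B=(1+o(1))n$.

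Draw $w_1,\dots,w_k$ independently and uniformly from $[0,1/k]$. To a word $\omega=(x^s,z^s)_{s\le k}\in\mathcal E^k$ assign the point
\[
(x(\omega),z(\omega)):=\sum_{s\le k}w_s(x^s,z^s)\in V_P\times V_Q .
\]
These points are bounded uniformly in $k$. Call $(x^s_i)_{s\le k}$ the $i$th \emph{label} of $\omega$. There are at most $B^k$ such labels, and by alignment the label determines $(x_i(\omega),z_i(\omega))$.

Suppose that $\omega$ and $\omega'$ have $i$th labels differing at position $s$. Conditioning on all weights except $w_s$ shows that $|x_i(\omega)-x_i(\omega')|<\delta$ has probability at most $2k\delta/\Delta$. By alignment, the same holds for $z_i$. Call $\omega$ \emph{bad} if one of these events occurs for some $i$ and some other $i$th label. A given word is bad with probability at most $4dkB^k\delta/\Delta\le1/2$.

For some choice of weights, at least half of the words are therefore not bad. These words give distinct points satisfying \eqref{eq:code} with $\eta=1$. Lemma~\ref{lem:code} yields $c^*(\delta)\ge|\mathcal E|^k\delta^r/C$.
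\end{proof}

With four agents, that is, $r=m=2$, the matrices are
\begin{equation}\label{eq:four}
P=\begin{bmatrix}1&1\\1&\lambda\end{bmatrix},\qquad Q=\begin{bmatrix}1&1\\1&\mu\end{bmatrix}.
\end{equation}
We say that they are in \emph{general position} if $\lambda,\mu\notin\{0,1\}$. In that case any two agents determine the other two in each formation.

\begin{theorem}[Power-law guarantees]\label{thm:power}
Let $P,Q\in\mathcal P$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $P$ and $Q$ are conjugate, then $c^*(\delta)=\delta^{o(1)}$.
\item For four agents in general position, $c^*(\delta)\ge\delta^{1/2+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use monomial constellations as in \cite{CJ,MOMK}. Let $G_k\subset\R$ be the additive group generated by the monomials of degree at most $k$ in the entries of $P$. It is free abelian, of some rank $e_k\ge1$. The sequence $e_k$ is nondecreasing and polynomially bounded, so $\limsup_ke_k/e_{k+1}=1$.

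Fix a basis of each $G_k$, and let $G_k(N)$ be the set of elements whose coefficients lie in $[-N,N]$. The set
\[
\mathcal E:=\{(y,\sigma(y)):\ y=(a,Pa),\ a\in G_k(N)^r\}
\]
is aligned because $\sigma$ is injective. It has $(2N+1)^{re_k}$ points. Each $y_i$ lies in $G_{k+1}(b_kN)$ for an integer $b_k$ independent of $N$, so we may take $B=(2b_kN+1)^{e_{k+1}}$. As $N\to\infty$, the exponent in Lemma~\ref{lem:weights} tends to $r(1-e_k/e_{k+1})$, which is arbitrarily small for suitable $k$. Since also $c^*\le\sqrt{c_\alpha c_\beta}$, this proves (i).

(ii) Choose $q\in\R$ so that, with $p:=\lambda-1-\lambda q$, the numbers $p$, $q$, $p/q$, and $p/(\lambda q)$ are irrational. As $\lambda\notin\{0,1\}$, this excludes only countably many $q$. For $k=(k_1,k_2,k_3)\in\Z^3$ put
\[
y_\lambda(k):=\bigl(pk_2+k_3,\ \ qk_1-k_3,\ \ qk_1+pk_2,\ \ \lambda q(k_1-k_3)+p(k_2-k_3)\bigr).
\]
The relation $\lambda q+p=\lambda-1$ gives $y_\lambda(k)\in V_P$. The four coordinates are injective functions of
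\[
(k_2,k_3),\qquad(k_1,k_3),\qquad(k_1,k_2),\qquad(k_1-k_3,k_2-k_3),
\]
respectively, and this list does not involve $\lambda$. Construct $y_\mu(k)\in V_Q$ in the same way. The set $\{(y_\lambda(k),y_\mu(k)):k\in\{1,\dots,N\}^3\}$ is then aligned, with $N^3$ points and $B=4N^2$. As $N\to\infty$, the exponent in Lemma~\ref{lem:weights} tends to $2-3/2$.
\end{proof}

\section{Lower bounds for decentralized UDC}\label{sec:converse}

We now bound the cost of an arbitrary design. The idea is to regard the initial and terminal states of one agent as a point in the plane. A cheap design produces a planar distribution that is nearly invariant under addition and under the matrices
\[
M_{ji}:=\diag(P_{ji},Q_{ji}),
\]
while each of its two coordinates nearly determines the other. Note that every $M_{ji}$ is invertible and that $M_{1i}=M_{j1}=I$.

\subsection{Reduction to a planar distribution}
For a random vector $\xi\in\R^k$, let $H(\xi)$ be the Shannon entropy of its coordinatewise integer part $\fl\xi$. Adding a bounded vector to $\xi$, or applying a fixed invertible matrix, changes $H(\xi)$ by $O(1)$. We use three standard facts. The first is the maximum-entropy bound
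\begin{equation}\label{eq:moment}
H(\xi)\le\tfrac k2\log(1+\E\|\xi\|^2)+O(1).
\end{equation}
The second is submodularity: if $Y,Y'$ are discrete and $S$ is a function of $Y$ and also a function of $Y'$, then
\begin{equation}\label{eq:submod}
H(S)+H(Y,Y')\le H(Y)+H(Y').
\end{equation}
The third is the Kaimanovich--Vershik inequality \cite{KV}. After rounding, it gives, for independent $\xi,\eta,\zeta$,
\begin{equation}\label{eq:KV}
H(\xi+\zeta)-O(1)\le H(\xi+\eta+\zeta)\le H(\xi+\eta)+H(\eta+\zeta)-H(\eta)+O(1).
\end{equation}

Fix a design with $\Phi<\infty$ and put $K:=1+\Phi$. Define
\[
\hat X:=\fl{X/\delta},\qquad\hat Z:=\fl{Z/\delta},\qquad W_i:=(\hat X_i,\hat Z_i)\in\Z^2 .
\]

\begin{lemma}[Entropy constraints]\label{lem:constraints}
For all $i\le d$ and $j\le m$,
\begin{gather}
\min\{H(\hat X_\ld),H(\hat Z_\ld)\}\ge rn-O(K),\label{eq:big}\\
H(W_i)\le n+O(K),\qquad H\Bigl(\sum_{l\le r}M_{jl}W_l\Bigr)\le n+O(K).\label{eq:small}
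\end{gather}
Moreover, $\delta^2\,\E\hat X_i^2=O(K)$.
\end{lemma}

\begin{proof}
The Donsker--Varadhan inequality gives $\frac14\E\|L_PX\|^2\le\Phi+\frac d2\log2$. Consequently $\delta\hat X_i$ and $\hat X_\fw-P\hat X_\ld$ have second moments $O(K)$. Since $P$ has no zero entry, each $\hat X_i$ is a linear function of $\hat X_{-i}$ up to an error with second moment $O(K)$. By \eqref{eq:moment},
\begin{equation}\label{eq:three}
H(\hat X_i)\le n+O(K),\qquad H(\hat X\mid\hat X_\ld)=O(K),\qquad H(\hat X_i\mid\hat X_{-i})=O(K).
\end{equation}

Let $Y:=X/\delta$. From \eqref{eq:density} we get $h(Y)\ge rn-K$. Also $h(Y)=H(\hat X)+h(Y\mid\hat X)$, and a variable confined to a unit cube has nonpositive differential entropy. Together with \eqref{eq:three}, this gives
\[
H(\hat X_\ld)\ge rn-O(K),\qquad h(Y\mid\hat X)\ge-O(K).
\]
Everything so far applies equally to $Z$, which proves \eqref{eq:big}.

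We next show that the digits below scale $\delta$ provide little common randomness. The chain rule gives
\[
h(Y\mid\hat X)=h(Y_{-i}\mid\hat X)+h(Y_i\mid Y_{-i},\hat X_i)\le h(Y_i\mid Y_{-i},\hat X_i).
\]
Since $h(Y_i\mid\hat X_i)\le0$, it follows that $I(Y_i;Y_{-i}\mid\hat X_i)=O(K)$. By \eqref{eq:product}, the variables $\hat Z_i,Y_i,Y_{-i},\hat Z_{-i}$ form a Markov chain in this order, conditionally on $\hat X_i$. Data processing and the analogue of \eqref{eq:three} for $Z$ give
\[
H(\hat Z_i\mid\hat X_i)\le I(\hat Z_i;\hat Z_{-i}\mid\hat X_i)+H(\hat Z_i\mid\hat Z_{-i})=O(K).
\]
This proves the first bound in \eqref{eq:small}. The second follows because $W_{r+j}-\sum_lM_{jl}W_l$ has second moment $O(K)$.
\end{proof}

The leaders $W_1,\dots,W_r$ need not be independent. We remove their dependence by the resampling argument behind Tao's entropic Balog--Szemer\'edi--Gowers lemma \cite[\S3]{Tao}, with a single conditioning for all the matrices $M_{ji}$. For a random vector $\xi=(\xi^{(1)},\xi^{(2)})\in\Z^2$ with an independent copy $\xi'$, and a real $2\times2$ matrix $M$, define
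\[
D_\xi(M):=H(\xi+M\xi')-H(\xi)\ \ge0 .
\]

\begin{lemma}[Independent copies]\label{lem:bsg}
There is a finitely supported random vector $\xi\in\Z^2$ such that $H(\xi)$, $H(\xi^{(1)})$, and $H(\xi^{(2)})$ all equal $n+O(K)$, and $D_\xi(M_{ji})=O(K)$ for all $j,i$.
\end{lemma}

\begin{proof}
In this proof $W:=(W_1,\dots,W_r)$, and $W_{-i}$ refers to the other leaders. Given $W$, draw $W_1',\dots,W_r'$ independently, with $W_i'$ following the conditional law of $W_i$ given $W_{-i}$. Replacing a single $W_i$ by $W_i'$ preserves the law of $W$. By Lemma~\ref{lem:constraints}, $H(\hat X_i\mid W_{-i})\ge H(\hat X_\ld)-H(W_{-i})\ge n-O(K)$, and likewise for $\hat Z_i$. Hence
\begin{equation}\label{eq:cond}
\text{$W_i'$ and each of its coordinates have entropy $n+O(K)$ given $W$.}
\end{equation}

Fix $j$ and $2\le i\le r$, write $M:=M_{ji}$, and let $G$ collect the leaders other than $W_1,W_i$. Put
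\[
S_1:=W_1'+\fl{MW_i},\qquad S_2:=W_1+\fl{MW_i'},\qquad S_3:=W_1+\fl{MW_i}.
\]
Each has entropy at most $n+O(K)$ given $G$, by \eqref{eq:small} and $M_{j1}=I$. The variable
\[
S:=W_1'+\fl{MW_i'}=S_1+S_2-S_3
\]
is a function of $(W_1',W_i')$ and also of $(S_1,S_2,S_3)$. These five variables together determine $W_1$, and determine $W_i$ up to $O(1)$ choices. Their joint entropy given $G$ is therefore at least
\[
H(W_1,W_i\mid G)+H(W_1'\mid W)+H(W_i'\mid W)-O(1)\ge4n-O(K),
\]
where we used \eqref{eq:big}, \eqref{eq:small}, and \eqref{eq:cond}. Applying \eqref{eq:submod} conditionally on $G$ gives
\begin{equation}\label{eq:condsum}
H(S\mid W)\le H(S\mid G)\le2n+3n-4n+O(K)=n+O(K).
\end{equation}

Let $\xi_1,\dots,\xi_r$ be the independent variables $W_1',\dots,W_r'$ conditioned on $W=w$. Consider the following functions of $w$, for $l=1,2$, all $j$, and $2\le i\le r$:
\[
H(\xi_1)-H(\xi_1^{(l)}),\qquad H(\xi_1+M_{ji}\xi_i)-H(\xi_1),\qquad H(\xi_1+M_{ji}\xi_i)-H(\xi_i).
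\]
Each is bounded below by $-O(1)$ and has mean $O(K)$, by \eqref{eq:cond} and \eqref{eq:condsum}. The function $H(\xi_1^{(1)})-n$ also has mean $O(K)$. By \eqref{eq:moment}, its positive part is at most $\delta^2\E(\xi_1^{(1)})^2+O(1)$, which has mean $O(K)$. Thus the sum of the absolute values of all these functions has mean $O(K)$.

Fix a value $w$ at which this sum is $O(K)$, and put $\xi:=\xi_1$. All the entropies just listed then equal $n+O(K)$. For $M=M_{ji}$ with $i\ge2$, inequality \eqref{eq:KV} gives
\[
H(\xi+M\xi')\le H(\xi+M\xi_i)+H(M(\xi_i+\xi'))-H(M\xi_i)+O(1)\le n+O(K),
\]
where the middle term is bounded using $M_{1i}=I$. These matrices include $I$, so the case $i=1$ is covered too.

Finally, $H(\xi)<\infty$ implies $H(\xi\mathbf 1_{\|\xi\|>R})\le1$ for large $R$. Replacing $\xi$ by $\xi\mathbf 1_{\|\xi\|\le R}$ makes the support finite and changes each entropy by $O(1)$.
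\end{proof}

Near invariance passes from the matrices $M_{ji}$ to the ring they generate. This is an entropy form of a standard step in sum-product theory \cite{BKT}.

\begin{lemma}[Polynomial closure]\label{lem:ring}
Fix an integer polynomial $g$ in the matrix entries, and let $M_g:=\diag(g(P),g(Q))$. The vector $\xi$ of Lemma~\ref{lem:bsg} satisfies $D_\xi(M_g)=O(K)$, with a constant that also depends on $g$.
\end{lemma}

\begin{proof}
Let $\xi,\eta,\zeta$ be independent copies, and let $M_1,M_2$ be fixed matrices. If $M_1$ is invertible, \eqref{eq:KV} applied to $\xi$, $M_1\eta$, and $M_1M_2\zeta$ gives
\[
D_\xi(M_1M_2)\le D_\xi(M_1)+D_\xi(M_2)+O(1).
\]
This proves the claim for monomials.

For arbitrary $M_1,M_2$, put $S_1:=\xi+\zeta+\fl{M_1\eta}$ and $S_2:=\zeta+\fl{M_2\eta}$. The difference $S_1-S_2$ is a function of $(\xi,\eta)$, and $(\xi,\eta,S_2)$ determines $\zeta$. By \eqref{eq:submod}, $H(S_1-S_2)\le H(S_1)+H(S_2)-H(\xi)$. Bounding $H(S_1)$ by \eqref{eq:KV}, we obtain
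\[
D_\xi(M_1-M_2)\le D_\xi(I)+D_\xi(M_1)+D_\xi(M_2)+O(1).
\]
Every integer polynomial is obtained from monomials by finitely many subtractions.
\end{proof}

\subsection{Rigidity under transcendental dilations}
Lemma~\ref{lem:ring} will suffice when some polynomial vanishes at exactly one of $P$ and $Q$. For conjugate matrices there is no such polynomial, and we need the following result.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $M=\diag(\lambda,\mu)$, where $\lambda\ne\mu$ are real and transcendental. For every $K_0$ there is $C=C(K_0,\lambda,\mu)$ such that each finitely supported $\xi\in\Z^2$ with $D_\xi(I),D_\xi(M)\le K_0$ satisfies
\[
H(\xi^{(1)})+H(\xi^{(2)})\le H(\xi)+C .
\]
\end{proposition}

The proof uses Tao's entropic Freiman theorem \cite[Theorem 1.11(ii)]{Tao}. In $\Z^2$ it states the following. If $\xi$ is finitely supported and $D_\xi(I)\le K_0$, then there are a generalized arithmetic progression
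\[
\Gamma=\Bigl\{p_0+\sum_{l=1}^{\rho}a_lp_l:\ a_l\in\Z,\ 0\le a_l<N_l\Bigr\}\subset\Z^2
\]
and a coupling of $\xi$ with a uniform variable $U$ on $\Gamma$ such that $\rho$ and $H(U-\xi)$ are bounded in terms of $K_0$ alone. Step 2 below is the usual rank-reduction argument of Freiman theory; compare \cite{Bil}.

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Suppose that a sequence of vectors $\xi$ satisfies the hypothesis while $H(\xi^{(1)})+H(\xi^{(2)})-H(\xi)\to\infty$. We suppress the index, and all constants are uniform along the sequence. For sequences of subsets of $\R^2$, write $A\prec A'$ if $A$ is covered by a bounded number of translates of $A'$. Write $A\sim A'$ if also $A'\prec A$.

A \emph{convex progression of rank $\rho$} consists of the group $\Lambda:=\R^2\times\Z^\rho$, a norm $\|\cdot\|$ on $\R^{2+\rho}$, and a homomorphism $\varphi:\Lambda\to\R^2$ that is the identity on $\R^2=\R^2\times\{0\}$. Put
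\[
S_t:=\{\varphi(v):\ v\in\Lambda,\ \|v\|\le t\}.
\]
A maximal $s$-separated subset of the ball of radius $t$ in $\Lambda$ has at most $(1+2t/s)^{2+\rho}$ points. Hence $S_t\sim S_s$ for fixed $s,t>0$ and bounded rank.

\smallskip
\emph{Step 1: There are convex progressions of bounded rank with}
\begin{equation}\label{eq:props}
MS_1\prec S_1,\qquad\operatorname{area}(S_1)\le Ce^{H(\xi)},\qquad|\mathrm{pr}_lS_1|\ge C^{-1}e^{H(\xi^{(l)})}\quad(l=1,2).
\end{equation}
Here $\mathrm{pr}_l$ is the projection onto the $l$th axis, and $|\mathrm{pr}_lS_1|$ is one-dimensional Lebesgue measure.

Take $\Gamma$ and $U$ from Tao's theorem, and discard the generators with $N_l=1$. Define
\[
\varphi(e,a):=e+\sum_la_lp_l,\qquad\|(e,a)\|:=\max\Bigl\{\|e\|_\infty,\ \max_l\frac{|a_l|}{N_l-1}\Bigr\}.
\]
Then $S_1=\Gamma-\Gamma+[-1,1]^2$. Since $H(U-\xi)=O(1)$, we have $\log|\Gamma|=H(\xi)+O(1)$ and $H(U^{(l)})=H(\xi^{(l)})+O(1)$. Together with $|\Gamma-\Gamma|\le2^\rho|\Gamma|$, this gives the last two properties in \eqref{eq:props}.

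For an independent copy $U'$ we also have $H(U+\fl{MU'})\le\log|\Gamma|+O(1)$. Therefore
\[
H(U'\mid U+\fl{MU'})=2\log|\Gamma|-H(U+\fl{MU'})\ge\log|\Gamma|-O(1).
\]
So, for some $y$, the set $\Gamma_0:=\{u\in\Gamma:\fl{Mu}\in y-\Gamma\}$ has at least $|\Gamma|/C$ elements. It satisfies $M(\Gamma_0-\Gamma_0)\subset S_1$. Because $|\Gamma-\Gamma+\Gamma_0|\le3^\rho|\Gamma|$, a maximal disjoint family of translates of $\Gamma_0$ by elements of $\Gamma-\Gamma$ has bounded size. Maximality gives $\Gamma-\Gamma\prec\Gamma_0-\Gamma_0$. Thus $MS_1\prec S_1+M[-1,1]^2\subset S_C\prec S_1$.

\smallskip
\emph{Step 2: Minimal rank gives injectivity.}
The properties \eqref{eq:props} are preserved by $\sim$. Among all subsequences, and all sequences of convex progressions of constant rank whose sets $S_1$ are equivalent to those of Step 1, choose one of least rank $\rho$. We work with it from now on. We claim that, for every fixed $t$, the map $\varphi$ is eventually injective on the ball of radius $t$ in $\Lambda$.

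Otherwise, along a subsequence, $\ker\varphi$ contains some $v=(e,a)\neq0$ with $\|v\|\le2t$. Necessarily $a\ne0$. Since $\R^2$ is torsion-free, we may divide $v$ by the greatest common divisor of the entries of $a$. After a change of basis in $\Z^\rho$, we may then assume that $a$ is the last basis vector.

Restrict $\varphi$ to $\Lambda':=\R^2\times\Z^{\rho-1}$, and give its span the norm $\|y\|':=\min_{s\in\R}\|y+sv\|$. This defines a convex progression $S'$ of rank $\rho-1$. Since $\Lambda=\Lambda'+\Z v$ and $\varphi(v)=0$, we have $S_1\subset S_1'$. Rounding $s$ to the nearest integer gives $S_1'\subset S_{1+t}$. Hence $S_1'\sim S_1$, contrary to minimality.

\smallskip
\emph{Step 3: A multiple of $M$ acts boundedly.}
Let the integer $N$ bound the number of translates of $S_1$ needed to cover $MS_1$. Among any $N+1$ points of $MS_1$, two differ by an element of $S_2$. Put $\tilde M:=N!\,M$ and $C_0:=5N^2N!$. We claim that eventually, for every $v\in\Lambda$ with $\|v\|\le1/N$,
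\begin{equation}\label{eq:lift}
\text{there is }\tilde v\in\Lambda\text{ with }\varphi(\tilde v)=\tilde M\varphi(v)\text{ and }\|\tilde v\|\le C_0\|v\| .
\end{equation}

The points $M\varphi(kv)$, $0\le k\le N$, lie in $MS_1$. So there are an integer $1\le q\le N$ and $w\in\Lambda$ with $\|w\|\le2$ and $\varphi(w)=qM\varphi(v)$. Suppose that $w\ne0$, and put $s:=\lceil3/\|w\|\rceil$, so that $3\le\|sw\|\le5$.

If $Nsq\|v\|\le1$, then the points $\varphi(ksw)=M\varphi(ksqv)$, $0\le k\le N$, lie in $MS_1$. Hence $\varphi(ksw)\in S_2$ for some $1\le k\le N$. As $3\le\|ksw\|\le5N$, this contradicts injectivity on the ball of radius $5N$. Therefore $Nsq\|v\|>1$, and $\|w\|\le5/s\le5N^2\|v\|$. The last bound also holds if $w=0$. Taking $\tilde v:=(N!/q)w$ proves \eqref{eq:lift}.

Now let $v\in\R^2$ be so small that \eqref{eq:lift} applies and both $\tilde v$ and $\tilde Mv$ lie in the unit ball. They have the same image under $\varphi$, so $\tilde v=\tilde Mv$. By homogeneity, $\|\tilde Mv\|\le C_0\|v\|$ on all of $\R^2$. Since $\lambda\ne\mu$, every real diagonal matrix is a linear combination of $I$ and $\tilde M$. Consequently,
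\begin{equation}\label{eq:diag}
\text{each fixed diagonal matrix has bounded operator norm on }(\R^2,\|\cdot\|).
\end{equation}

\smallskip
\emph{Step 4: The rank is zero.}
Suppose that $\rho\ge1$. Give $\R^\rho$ the quotient norm $\min_e\|(e,a)\|$, and let $\varepsilon>0$ be its least value on $\Z^\rho\setminus\{0\}$. Choose $v_0\in\Lambda\setminus\R^2$ with $\|v_0\|=\varepsilon$. If $\varepsilon\ge\varepsilon_0>0$ along a subsequence, then $S_{\varepsilon_0/2}$ is the unit ball of a norm on $\R^2$. It is equivalent to $S_1$ and has rank zero, contrary to minimality. Thus $\varepsilon\to0$.

Iterating \eqref{eq:lift}, we eventually obtain $v_1,\dots,v_\rho\in\Lambda$ with
\[
\varphi(v_l)=\tilde M^l\varphi(v_0),\qquad\|v_l\|\le C_0^l\varepsilon .
\]
Put $C_1:=\sum_{l=0}^\rho C_0^l$, and fix an integer $B$ with $(B+1)^{\rho+1}>(1+2C_1B)^\rho$. The sums $\sum_{l=0}^\rho b_lv_l$ with integers $0\le b_l\le B$ have norm at most $C_1B\varepsilon$. Since $\Z^\rho$ is $\varepsilon$-separated, their $\Z^\rho$-components take at most $(1+2C_1B)^\rho$ values. Two choices of coefficients therefore give the same component.

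Subtracting them, we find a nonzero integer polynomial $\chi$, of degree at most $\rho$ and with coefficients in $[-B,B]$, and a vector $e\in\R^2$ such that
\[
\chi(\tilde M)\varphi(v_0)=e,\qquad\|e\|\le C_1B\varepsilon .
\]
There are finitely many such polynomials. Each $\chi(\tilde M)$ is an invertible diagonal matrix, because $\lambda$ and $\mu$ are transcendental. By \eqref{eq:diag}, the vector $e':=\chi(\tilde M)^{-1}e\in\R^2$ has norm $O(\varepsilon)$. Then $\varphi(e')=e'=\varphi(v_0)$, although $v_0\notin\R^2$. This contradicts Step 2.

\smallskip
\emph{Step 5: Conclusion.}
As $\rho=0$, the set $S_1$ is the unit ball of $(\R^2,\|\cdot\|)$. Applying \eqref{eq:diag} to the two coordinate projections gives $\mathrm{pr}_1S_1+\mathrm{pr}_2S_1\subset CS_1$. The left side is a rectangle, so $|\mathrm{pr}_1S_1|\,|\mathrm{pr}_2S_1|\le C^2\operatorname{area}(S_1)$. By \eqref{eq:props}, $H(\xi^{(1)})+H(\xi^{(2)})\le H(\xi)+O(1)$, contrary to our assumption.
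\end{proof}

\subsection{The trichotomy}
We can now answer \ref{q:c} and \ref{q:d}.

\begin{theorem}[Classification of the optimal mass]\label{thm:main}
Consider Problem~\ref{prob} with distinct $P,Q\in\mathcal P$ and fixed $T\ge2$ and $\gamma,c_\alpha,c_\beta>0$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $P$ and $Q$ are conjugate and all their entries are algebraic, then $c^*(\delta)$ is bounded away from zero.
\item If they are conjugate and some entry is transcendental, then $c^*(\delta)\to0$ and $c^*(\delta)=\delta^{o(1)}$ as $\delta\to0$.
\item If they are not conjugate, then $c^*(\delta)\le C\delta^\kappa$ for some $\kappa=\kappa(P,Q)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Theorem~\ref{thm:galois}.

For (c), some integer polynomial $g$ vanishes at exactly one of $P$ and $Q$. Assume that $g(P)=0\ne g(Q)$; the other case follows by exchanging the two coordinates. Take any design with $\Phi<\infty$, and let $\xi$ be given by Lemma~\ref{lem:bsg}. Then
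\[
\xi+M_g\xi'=\bigl(\xi^{(1)},\ \xi^{(2)}+g(Q)\,\xi'^{(2)}\bigr).
\]
Using the chain rule and conditioning the second coordinate on $\xi$, we get
\[
H(\xi+M_g\xi')\ge H(\xi^{(1)})+H(g(Q)\,\xi^{(2)})\ge2n-O(K).
\]
Lemma~\ref{lem:ring} bounds the left side by $n+O(K)$. Hence $n\le C(1+\Phi)$ for every design, with $C$ depending only on $P$ and $Q$. This proves (c).

In (b), the estimate $c^*(\delta)=\delta^{o(1)}$ is Theorem~\ref{thm:power}(i). To show that $c^*(\delta)\to0$, choose coordinate functions $g_1,g_2$ on matrices such that $g_1(P)$ is transcendental and $g_2(P)\ne g_2(Q)$. Among the polynomials $g=g_1+kg_2$ with $k\in\{0,1,2\}$, at most one has $g(P)=g(Q)$, and at most one has $g(P)$ algebraic. Fix one with neither property. By conjugacy, $g(Q)$ is transcendental as well.

If $c^*(\delta)\not\to0$, there are designs with $K$ bounded along a sequence $\delta\to0$. By Lemmas~\ref{lem:bsg} and~\ref{lem:ring}, the corresponding vectors $\xi$ have $D_\xi(I)$ and $D_\xi(M_g)$ bounded, while
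\[
H(\xi^{(1)})+H(\xi^{(2)})-H(\xi)=n+O(1)\to\infty .
\]
This contradicts Proposition~\ref{prop:rigid}.
\end{proof}

\begin{remark}
Each of the three cases is dense in $\mathcal P\times\mathcal P$. Case (a) contains the distinct pairs with entries $a_{ji}+b_{ji}\sqrt2$ and $a_{ji}-b_{ji}\sqrt2$, for rational $a_{ji},b_{ji}$. Case (c) contains all distinct rational pairs. Case (b) has full Lebesgue measure, because the free entries of almost every matrix are algebraically independent. For almost every pair, affine feedback thus loses a factor of at least $\delta^{-1+o(1)}$ in transported mass.
\end{remark}

\section{Examples}\label{sec:examples}

Consider the four agents of \eqref{eq:four}. The third agent should stay near the sum of the leaders, and the fourth should pass from $X_4\approx X_1+\lambda X_2$ to $Z_4\approx Z_1+\mu Z_2$. The two matrices are conjugate exactly when $\lambda$ and $\mu$ have the same minimal polynomial or are both transcendental. Table~\ref{tab} lists the resulting orders, all of which follow from the theorems above.

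\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
$(\lambda,\mu)$ & centralized & $c_{\rm aff}$, $c_{\rm fix}$ & $c^*$\\
\hline
$(\sqrt2,-\sqrt2)$ & $\Theta(1)$ & $\Theta(\delta)$ & $\Theta(1)$\\
$(\pi,\mathrm e)$ & $\Theta(1)$ & $\Theta(\delta)$ & $\delta^{o(1)}$, tending to $0$\\
$(\sqrt2,\sqrt3)$, $(2,3)$, $(2,\pi)$ & $\Theta(1)$ & $\Theta(\delta)$ & between $\delta^{1/2+o(1)}$ and $C\delta^\kappa$\\
\hline
\end{tabular}
\medskip
\caption{Transported mass for four agents as $\delta\to0$.}\label{tab}
\end{table}

In the first row, the controller of Theorem~\ref{thm:galois} is explicit. Each agent starts within $O(\delta)$ of a point $(a+b\sqrt2)\sqrt\delta$, where $a$ and $b$ are integers of size $O(\delta^{-1/2})$. It reads $(a,b)$ from its own state and applies the input $-2b\sqrt{2\delta}$, which takes it near $(a-b\sqrt2)\sqrt\delta$. By \eqref{eq:mass}, this design improves on the cost $\gamma(c_\alpha+c_\beta)$ of transporting nothing by a fixed amount. The best affine design improves on it by only $\Theta(\delta)$.

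\section{Conclusion}

We have shown that the Gaussian reduction of \cite{NGK} cannot be extended to decentralized feedback, even up to a constant factor in the transported mass and even for four noiseless integrators. For thin Gaussian formations with distinct normalized coefficient matrices, the loss due to decentralization is bounded exactly for algebraic conjugates, and is smaller than every power of $1/\delta$ exactly for conjugates.

Several questions remain open. We have not determined the exponent in case (c) of Theorem~\ref{thm:main}, and our proof in case (b) gives no rate of decay. The results of \cite{KoL,CL} suggest that, for four agents and almost every $(\lambda,\mu)$, the quantity $\log(1/c^*)$ may have order $\sqrt{\log(1/\delta)}$. Our model also needs at least four agents, and it would be interesting to know whether the reduction is exact for two scalar agents.

\end{document}
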